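# A Short Proof of the Gain Threshold for Sequential Retrieval in Input-Driven Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield network can recall its memories in a prescribed order when a slow variable weakens the current memory and strengthens the next. Betteti, Baggio and Zampieri determined when this process sustains itself in the reduced dynamics of an input-driven network with HardTanh activation. They obtained the critical gain 4, a threshold on the initial saliency, and the limiting escape time. This note gives a shorter, self-contained proof. Taking the infimum of the saliency peaks yields both thresholds in one inequality. Writing each peak as a weighted average yields persistence and monotone convergence. The argument needs no sign table, no formula for the iterates, and no separate treatment of the critical gain.

## 1 Introduction

Associative memory models store patterns as stable equilibria and retrieve them by relaxation [Hopfield, 1982, 1984]. To retrieve a sequence, a network must also leave each equilibrium in the right direction, and it must retain enough activity to do so again.

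Kleinfeld [1986] and Sompolinsky and Kanter [1986] produced such transitions with delayed asymmetric couplings. Later models use slow modulation [Herron et al., 2023, Karuvally et al., 2025]. Starting from the input-driven plasticity (IDP) network of Betteti et al. [2025], Betteti et al. [2026a] reduced sequential retrieval with HardTanh activation to the iteration $Z\mapsto\kappa(1-1/Z)$. They then classified its orbits by the sign of the increment. A sequel [Betteti et al., 2026b] extends the reduction to smooth activations and transition graphs, where the iteration is defined implicitly.

This note reproves the main result of Betteti et al. [2026a], under the same hypotheses and without the classification of orbits. The model, the reduction and the result are theirs, and the tools are classical. Fractional-linear maps arise generally in switching systems with equal decay rates [Glass and Pasternack, 1978]. Identity (8) below rearranges the usual fixed-point identity for a Riccati difference equation [Brand, 1955, Kulenović and Ladas, 2002]. Extracting a characteristic inequality from an extremal value is a standard device in oscillation theory [Győri and Ladas, 1991]. The contribution is to combine the last two ideas into a short proof. No result from these works is assumed.

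## 2 Retrieval: the fast layer

Let $\Psi$ apply the HardTanh function $\psi(s)=\max\{-1,\min\{s,1\}\}$ to each coordinate.

**Assumption 1 (Memories).** The patterns $\xi^1,\dots,\xi^P\in\{-1,1\}^N$, with $P\ge2$, are pairwise orthogonal.

The matrix $M=N^{-1/2}[\xi^1,\dots,\xi^P]$ then has orthonormal columns. For a saliency vector $z\in\mathbb R^P$, the IDP dynamics are

$$
\tau_x\dot x=-x+W\Psi(x),\qquad W=M\operatorname{diag}(z_1^2,\dots,z_P^2)M^\top. \tag{1}
$$

The following facts are proved in Appendix 5.1.

**Lemma 1.** *Fix $z$.*

1. *The ray $\{\gamma\xi^\nu:\gamma>0\}$ contains an asymptotically stable equilibrium of (1) if and only if $z_\nu^2>1$. This equilibrium is $x_\nu^\star=z_\nu^2\xi^\nu$, and it is exponentially stable.*
2. *If $z_\mu^2<1$ for all $\mu$, every solution of (1) tends to the origin.*

## 3 Reasoning: the slow layer

Let $e^{(1)},\dots,e^{(P)}$ be the standard basis of $\mathbb R^P$, indexed modulo $P$, and let $Ae^{(\nu)}=e^{(\nu+1)}$. With the slow time constant as the unit of time, the saliencies obey

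$$
\dot z=-z+\frac{\kappa}{\sqrt N}AM^\top\Psi(x), \tag{2}
$$

where $\kappa>0$ is the gain. The result concerns the reduction of (1)–(2) adopted in Section 3.1 of Betteti et al. [2026a]. Call an interval spent at one memory a *visit*, and number the visits $n=0,1,\dots$

**Assumption 2 (Reduced dynamics).**

- **(a)** During a visit to memory $\nu$, the fast state is $x=x_\nu^\star$. The visit ends when $z_\nu$ reaches 1. The state then moves instantly to $x_{\nu+1}^\star$ if $z_{\nu+1}>1$, and to the origin otherwise.
- **(b)** When a visit starts, the saliencies of the other memories are neglected. Thus visit $n$ starts from $z=Z_ne^{(\nu)}$, where $Z_n>1$ is the *peak* saliency of the visited memory.

Appendix 5.3 explains why both conventions belong to the original statement.

### 3.1 Saliency peaks: persistence or collapse

During visit $n$ we have $\Psi(x)=\xi^\nu$, so (2) reads $\dot z=-z+\kappa e^{(\nu+1)}$. At time $s$ into the visit,

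$$
z=Z_ne^{-s}e^{(\nu)}+\kappa(1-e^{-s})e^{(\nu+1)},\qquad x=z_\nu^2\xi^\nu. \tag{3}
$$

The visit therefore lasts $T^n_{\rm escape}=\log Z_n$ and leaves the next memory with saliency

$$
Z_{n+1}=\kappa-\frac{\kappa}{Z_n}. \tag{4}
$$

Another visit follows exactly when $Z_{n+1}>1$. The transitions are *self-sustained* if this holds for every $n$.

The fixed points of (4), which give periodic transitions, solve

$$
Z^2=\kappa(Z-1). \tag{5}
$$

This equation has real roots exactly when $\kappa\ge4$, namely

$$
Z_\pm=\frac{\kappa\pm\sqrt{\kappa^2-4\kappa}}2,\qquad Z_-+Z_+=Z_-Z_+=\kappa. \tag{6}
$$

Both exceed 1, because $Z_\pm=1+Z_\pm^2/\kappa$.

**Theorem 1** (Betteti et al., 2026a). *Let Assumptions 1 and 2 hold, with $\kappa>0$ and $Z_0>1$.*

1. *The transitions are self-sustained if and only if $\kappa\ge4$ and $Z_0\ge Z_-$.*
2. *If $\kappa\ge4$ and $Z_0>Z_-$, then $Z_n\to Z_+$ monotonically, and the transitions are asymptotically periodic with $T^n_{\rm escape}\to\log Z_+$. If $Z_0=Z_-$, the peaks are constant.*
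3. *If the transitions are not self-sustained, the finitely many peaks decrease strictly and $(x,z)\to(0,0)$.*

The proof is in Appendix 5.2.

The original argument factors the increment $Z_{n+1}-Z_n$ and tabulates its sign on three intervals for $\kappa>4$. It then treats two intervals separately for $\kappa=4$. Two further steps are left implicit there: that an orbit cannot jump over a fixed point, and that every orbit stops when $\kappa<4$. The textbook alternative solves (4) explicitly, distinguishing real, double and complex roots. One must then still decide which solutions stay above 1.

In the proof below, one inequality covers every collapsing orbit. One identity covers every persistent orbit, including those at the critical gain, and it also rules out overshooting.

## 4 Conclusions

The thresholds on the gain and on the initial saliency have a common source: in an endless sequence of transitions, the infimum $m$ of the peaks must satisfy $m^2\le\kappa(m-1)$. Once both thresholds are met, each transition averages the current peak with $Z_+$. These two facts determine the long-time behavior of the reduced dynamics. Like the original result, Theorem 1 makes no claim about the unreduced system at a fixed $\tau_x>0$.

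## 5 Appendix

### 5.1 The fast layer: proof of Lemma 1

For $\gamma>0$ we have $\Psi(\gamma\xi^\nu)=\min\{\gamma,1\}\xi^\nu$ and $W\xi^\nu=z_\nu^2\xi^\nu$. Hence $\gamma\xi^\nu$ is an equilibrium exactly when $z_\nu^2=\max\{\gamma,1\}$. For $z_\nu^2\le1$ this equation has no isolated solution, so it gives no asymptotically stable equilibrium. For $z_\nu^2>1$ it gives only $x_\nu^\star$. Near that point $\Psi\equiv\xi^\nu$, so (1) is $\tau_x\dot x=-(x-x_\nu^\star)$. This proves part 1.

Since $\|W\|=\max_\mu z_\mu^2$ and $\|\Psi(x)\|\le\|x\|$, we have $\tau_x\,x^\top\dot x\le-(1-\max_\mu z_\mu^2)\|x\|^2$. This proves part 2. ∎

### 5.2 The slow layer: proof of Theorem 1

**The infimum.** Suppose the transitions are self-sustained, and let $m=\inf_nZ_n\ge1$. By (4), $m^2\le Z_nZ_{n+1}=\kappa(Z_n-1)$ for every $n$. Therefore

$$
m^2\le\kappa(m-1). \tag{7}
$$

So (5) has real roots and $m$ lies between them. Thus $\kappa\ge4$ and $Z_0\ge m\ge Z_-$.

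**The average.** Conversely, let $\kappa\ge4$ and $Z_0\ge Z_-$. Substituting (6) into (4) gives

$$
Z_{n+1}=\frac{Z_-}{Z_n}\,Z_n+\Bigl(1-\frac{Z_-}{Z_n}\Bigr)Z_+. \tag{8}
$$

If $Z_n\ge Z_-$, this places $Z_{n+1}$ between $Z_n$ and $Z_+$, so again $Z_{n+1}\ge Z_->1$. By induction the transitions never stop, and the peaks move monotonically toward $Z_+$. Their limit is a fixed point of (4) between $Z_0$ and $Z_+$. It is therefore $Z_+$, unless $Z_0=Z_-$ and the peaks are constant. By (3), the profile and duration of the visits converge with the peaks. This proves parts 1 and 2.

**The end of a finite sequence.** If the transitions stop, the last step of (4) goes from above 1 to at most 1. The map (4) is increasing, so an earlier inequality $Z_{n+1}\ge Z_n$ would have persisted to that step. Hence every step is a strict decrease. After the last visit $x=0$ and $\dot z=-z$, so $z\to0$. All saliencies are then below 1, and by Lemma 1 the origin remains the global attractor of the fast layer. This proves part 3. ∎

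### 5.3 The reduction: what it assumes

The following remarks are not used in the proof.

**Remark 1.** Assumption 2(a) is a modeling rule. The set $\{(x,z):x\in\mathbb R\xi^\nu\}$ is invariant under (1)–(2) for every $\tau_x>0$. A trajectory that starts exactly on a memory thus needs a perturbation to reach another one.

**Remark 2.** Betteti et al. [2026a] impose Assumption 2(b) on the first visit and reuse the resulting formula at every later one. The exact value $\log Z_+$ depends on this convention. Without it, a memory whose visit has ended keeps a saliency that decays from 1. For $n\ge P-1$, equation (4) then becomes

$$
Z_{n+1}=\kappa-\frac{\kappa}{Z_n}+\frac1{Z_nZ_{n-1}\cdots Z_{n-P+2}}.
$$

The added term is positive, so $\kappa\ge4$ and $Z_0\ge Z_-$ still give $Z_n\ge Z_-$ for all $n$, and the transitions remain self-sustained. However, $Z_n\to Z_+$ would now force $Z_+=Z_++Z_+^{1-P}$, which is impossible.
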